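# The Price of Sampling in Multiscale Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiscale algorithms for prediction with expert advice keep the regret against each expert $k$ proportional to that expert's own loss range $\sigma_k$. They either mix all experts, or sample one and control only the expected regret. We ask how many experts must be combined per round for such a guarantee to hold with high probability. One is not enough: the optimal coefficient of the confidence term $\sigma_k\sqrt{2T\ln(1/\delta)}$ is exactly $\frac12(\sqrt\rho+1/\sqrt\rho)$, where $\rho$ is the ratio of the largest range to the smallest. Two are enough. With $m$ experts, the optimal coefficient over all ranges is $1/\sqrt{m-1}$, compared to $1/\sqrt m$ for equal ranges. More generally, we determine the exact Pareto frontier of confidence terms for any closed set of permitted mixtures that includes the single experts. The upper bound is a black-box reduction that works against adaptive environments, and the lower bound holds already on fixed loss sequences. Applied to MUSCADA, the reduction preserves constant regret under Massart's condition.

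## 1 Introduction

In prediction with expert advice, the learner's weights can be read in two ways. They may describe a mixture that is actually played, or the probabilities with which a single expert is followed. When all losses lie in $[-\sigma,\sigma]$, little depends on the choice. With probability $1-\delta$, sampling adds at most $\sigma\sqrt{2T\ln(1/\delta)}$ to the regret after $T$ rounds [Cesa-Bianchi and Lugosi, 2006, Chapter 4].

In the multiscale problem, expert $k$ has its own range $\sigma_k$, and the regret against it should scale with $\sigma_k$. Both readings are in use here too. Foster et al. [2017] and Bubeck et al. [2019] sample an expert, while the MUSCADA algorithm of Pérez-Ortiz and Koolen [2022] plays a mixture. However, the standard conversion now adds a term proportional to the largest range, which defeats the purpose of these algorithms.

To see the difficulty, take two experts with ranges $1$ and $\rho\gg1$, and put weight $1/\rho$ on the second. The mixture has loss at most $2$, but the loss of a sampled expert can have standard deviation of order $\sqrt\rho$. This leads to our question: *how many experts must a learner combine in each round for the regret that it actually incurs to be multiscale?*

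We show that the answer is two. The sampling noise of a single expert cannot be avoided by choosing better weights. With two experts, a suitable rounding makes the noise proportional to the current average range. Our algorithm, ROUND-AND-CHARGE, then charges this noise to the experts in proportion to their ranges. The same scheme attains the optimal constants for general restrictions on the mixtures.

We now fix the protocol, review earlier work, and state the results.

**Online learning from a menu.** There are $K\ge2$ experts with known scales $\sigma_k>0$. Write $\mathcal L=\prod_k[-\sigma_k,\sigma_k]$ and $\rho=\sigma_{\max}/\sigma_{\min}$. A *menu* is a closed subset $A$ of the probability simplex $\mathcal P(K)$ that contains its vertices. Our main examples are $A_m$, the distributions with at most $m$ nonzero weights, and $\bar A_m$, those whose weights are multiples of $1/m$.

In round $t$, the learner draws $\boldsymbol a_t\in A$ while the environment chooses $\boldsymbol\ell_t\in\mathcal L$. Both are then revealed. The environment is *adaptive* if it may use $\boldsymbol a_1,\dots,\boldsymbol a_{t-1}$. We study the *realized regret*
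$$R_{t,k}=\sum_{s\le t}\big(\langle\boldsymbol a_s,\boldsymbol\ell_s\rangle-\ell_{s,k}\big).$$

**Existing results.** Multiscale bounds for mixtures, or in expectation, were obtained by Foster et al. [2017], Cutkosky and Orabona [2018], Bubeck et al. [2019] and Chen et al. [2021]. Pérez-Ortiz and Koolen [2022] added constant pseudoregret on easy data. Under bandit feedback with symmetric ranges, Bubeck et al. [2019] show that a factor $\sqrt\rho$ is unavoidable even in expectation. We find this factor under full information, where sampling alone causes it.

The closest high-probability result that we know is that of Zhang and Cutkosky [2022], for parameter-free learning with noisy gradients. They add a regularizer to the losses to cancel a concentration term that depends on the iterates. In their setting the noise is automatically proportional to the size of the decision, which is the property that sampling lacks. Trade-offs between the regrets against different comparators were studied by Even-Dar et al. [2008] and Koolen [2013] for mixtures, and by Lattimore [2015] for bandits. We are not aware of an earlier exact frontier for the confidence term.

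### 1.1 Main results

**Sparse mixtures.** Fix a prior $\boldsymbol\pi$ with $0<\pi_k\le1/2$, and let $\Lambda_k=\ln(1/\pi_k)+\ln(\sigma_k/\sigma_{\min})$.

**Theorem 1.1 (Two experts suffice).** *For every $m\ge2$ there is a learner on $A_m$, which knows neither $T$ nor $\delta$, with the following guarantee. Against any adaptive environment, with probability at least $1-\delta$, for all $t\le T$ and all $k$,*
$$R_{t,k}\le\sigma_k\sqrt{\frac{2T\ln(1/\delta)}{m-1}}+C\sigma_k\Big(\sqrt{T\Lambda_k}+\Lambda_k+\ln(1/\delta)\Big),\tag{1}$$
*where $C$ is a universal constant.*

**The frontier.** To assess the first term of (1), we describe all possible confidence terms. The following definition asks little of the learner, which strengthens the lower bound.

**Definition 1.2.** A vector $\boldsymbol c\in(0,\infty)^K$ is *attainable* on $A$ if, for every $\varepsilon>0$, there is $\delta_0>0$ with the following property. For each $\delta<\delta_0$ and all sufficiently large $T$, some learner on $A$ satisfies, on every fixed loss sequence,
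$$\mathbf P\Big\{R_{T,k}\le(c_k+\varepsilon)\sqrt{2T\ln(1/\delta)}\ \text{ for all }k\Big\}\ge1-\delta.$$

A *rounding* of $\boldsymbol q\in\mathcal P(K)$ is a finitely supported random $\boldsymbol a\in A$ with mean $\boldsymbol q$. Define
$$V_A(\boldsymbol q)=\min_{\text{roundings }\boldsymbol a\text{ of }\boldsymbol q}\ \max_{\boldsymbol\ell\in\mathcal L}\ \operatorname{Var}\langle\boldsymbol a,\boldsymbol\ell\rangle.$$

**Theorem 1.3 (Exact frontier).** *For any menu and any scales, $\boldsymbol c$ is attainable if and only if*
$$\langle\boldsymbol q,\boldsymbol c\rangle^2\ge V_A(\boldsymbol q)\qquad\text{for all }\boldsymbol q\in\mathcal P(K).\tag{2}$$
*If (2) holds, a single learner guarantees the following for all $T$ and $\delta$. Against any adaptive environment, with probability at least $1-\delta$, for all $t\le T$ and all $k$,*
$$R_{t,k}\le c_k\sqrt{2T\ln(1/\delta)}+C_{\boldsymbol\sigma,\boldsymbol c}\big(\sqrt T+\ln(1/\delta)\big).$$

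**The price of sampling.** Let $\alpha(A,\boldsymbol\sigma)$ be the infimum of the $\alpha>0$ for which $\alpha\boldsymbol\sigma$ is attainable on $A$.

**Theorem 1.4.**

1. *For every $\boldsymbol\sigma$, we have $\alpha(A_1,\boldsymbol\sigma)=\frac12(\sqrt\rho+1/\sqrt\rho)$.*
2. *For $m\ge2$, the supremum of $\alpha(A_m,\boldsymbol\sigma)$ over all $K$ and $\boldsymbol\sigma$ is $1/\sqrt{m-1}$. Restricted to equal scales, it is $1/\sqrt m$.*
3. *For every $\boldsymbol\sigma$ and $m$, we have $\frac{\rho-m}{4m}\le\alpha(\bar A_m,\boldsymbol\sigma)^2\le\frac{\rho+3}{4m}$.*

Thus the leading constant in (1) is optimal, and in the worst case unequal scales cost exactly one expert. The freedom to choose weights is essential. An equally weighted committee needs on the order of $\rho$ members to match two freely weighted experts.

**Stochastic luckiness.** The losses satisfy *Massart's condition* if they are i.i.d. and, for some expert $k^*$ and constant $c_{\mathrm M}$,
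$$\mathbf E[(\ell_{t,k}-\ell_{t,k^*})^2]\le c_{\mathrm M}\,\mathbf E[\ell_{t,k}-\ell_{t,k^*}]\qquad\text{for all }k.$$

**Theorem 1.5.** *For every $m\ge2$, some learner on $A_m$ satisfies (1), with the additive term $\sigma_k\Lambda_k$ replaced by $\sigma_{\max}\Lambda_k$, and also has $\mathbf E[\sup_tR_{t,k^*}]<\infty$ under Massart's condition.*

**Outline.** Section 2 presents the algorithm and the upper bounds. Section 3 gives the lower bounds, Section 4 treats luckiness, and Section 5 treats computation. Section 6 discusses the scope of the results. The longer proofs are in the appendices.

## 2 The ROUND-AND-CHARGE Algorithm

We first give a reduction that works with any rounding. We then construct a rounding for $A_m$ and combine it with MUSCADA.

**Notation.** Powers of vectors are entrywise. We write $\operatorname{var}_{\boldsymbol q}(\boldsymbol\ell)$ for the variance of $\ell_k$ when $k\sim\boldsymbol q$. The symbol $\lesssim$ hides only universal constants.

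> **Parameters:** a positive vector $\boldsymbol c$, a rounding of each $\boldsymbol w\in\mathcal P(K)$, and a base algorithm that plays arbitrary mixtures.
>
> In each round $t$:
>
> 1. Obtain weights $\boldsymbol w_t$ from the base algorithm.
> 2. Play a rounding $\boldsymbol a_t$ of $\boldsymbol w_t$, using fresh randomness.
> 3. Observe $\boldsymbol\ell_t$ and compute the charge $y_t=\langle\boldsymbol a_t-\boldsymbol w_t,\boldsymbol\ell_t\rangle/\langle\boldsymbol w_t,\boldsymbol c\rangle$.
> 4. Give the base algorithm the loss vector $\boldsymbol\ell'_t=\boldsymbol\ell_t+y_t\boldsymbol c$.

Figure 1: ROUND-AND-CHARGE.

**The role of the charges.** Even a good rounding produces large errors while large-scale experts hold the weight. These errors remain in the regret against a small-scale expert who takes the lead later. The charges make the base algorithm's loss equal to the realized loss, so that it accounts for these errors in its own regret.

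**Proposition 2.1.** *Suppose that, for all $\boldsymbol w$ and all $\boldsymbol\ell\in\mathcal L$, the rounding $\boldsymbol a$ of $\boldsymbol w$ satisfies*
$$\operatorname{Var}\langle\boldsymbol a,\boldsymbol\ell\rangle\le\nu\langle\boldsymbol w,\boldsymbol c\rangle^2\qquad\text{and}\qquad|\langle\boldsymbol a-\boldsymbol w,\boldsymbol\ell\rangle|\le b\langle\boldsymbol w,\boldsymbol c\rangle.$$
*Then $|\ell'_{t,k}|\le\sigma_k+bc_k$, and the regret $R'_{t,k}$ of the base algorithm on the losses $\boldsymbol\ell'_t$ satisfies*
$$R_{t,k}=R'_{t,k}+c_k\sum_{s\le t}y_s.\tag{3}$$
*Moreover, with probability at least $1-\delta$, we have $\sum_{s\le t}y_s\le\sqrt{2\nu T\ln(1/\delta)}+b\ln(1/\delta)$ for all $t\le T$.*

*Proof.* By construction, $|y_t|\le b$ and $\langle\boldsymbol w_t,\boldsymbol\ell'_t\rangle=\langle\boldsymbol a_t,\boldsymbol\ell_t\rangle$. This gives the range and (3). Given the past and $\boldsymbol\ell_t$, the charge has mean zero and variance at most $\nu$. The inequality of Freedman [1975] yields
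$$\mathbf P\Big\{\max_{t\le T}\sum_{s\le t}y_s\ge x\Big\}\le\exp\Big(-\frac{x^2}{2\nu T+2bx/3}\Big),$$
which is at most $\delta$ at the stated threshold. □

**Choice of rounding.** For Theorem 1.1 we take $\boldsymbol c=\boldsymbol\sigma$, so we need variance of order $\langle\boldsymbol w,\boldsymbol\sigma\rangle^2$. Averaging independent draws from $\boldsymbol w$, as in Maurey's method [Pisier, 1981], only gives $\langle\boldsymbol w,\boldsymbol\sigma^2\rangle/m$. Importance sampling with probabilities proportional to $w_k\sigma_k$ has the right variance, but its weights do not sum to one.

Restoring such a constraint is the subject of balanced sampling [Deville and Tillé, 2004]. For $m=2$ one can use the classical decomposition of a distribution into two-point distributions with the same mean, which keeps $\langle\boldsymbol a,\boldsymbol\sigma\rangle=\langle\boldsymbol w,\boldsymbol\sigma\rangle$. To get the sharp constant for every $m$, we draw $m-1$ experts by stratified importance sampling and let one small-scale expert absorb the remaining weight.

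> Let $n=m-1$. Lay out the experts on $(0,1]$ in order of increasing scale, giving expert $k$ an interval of length $w_k$. Let $k(u)$ be the expert at $u$, and let $\sigma(u)=\sigma_{k(u)}$.
>
> 1. Choose $r\in(0,1)$ and $s>0$ such that $\sigma\le s$ on $(0,r)$, $\sigma\ge s$ on $(r,1]$, and $r=\frac54p$, where
> $$h=\frac1n\int_r^1\sigma(u)\,\mathrm du,\qquad p=\frac hs.$$
> 2. Cut $(r,1]$ into consecutive intervals $I_1,\dots,I_n$ with $\int_{I_j}\sigma=h$. Independently draw $U_j\in I_j$ with density $\sigma/h$, and set $W_j=h/\sigma(U_j)$.
> 3. Let $D=\sum_{j=1}^n(W_j-|I_j|)$ and $W_0=r-D$. Draw $U_0\in(0,r)$ with density $\big(1-\frac Dp\mathbf 1\{u\le p\}\big)/W_0$.
> 4. Return $\boldsymbol a=\sum_{j=0}^nW_j\boldsymbol e_{k(U_j)}$.

Figure 2: Rounding $\boldsymbol w$ to $m\ge2$ experts.

**Proposition 2.2.** *Figure 2 defines a rounding of $\boldsymbol w$ in $A_m$. It always satisfies $\langle\boldsymbol a,\boldsymbol\sigma\rangle\le4\langle\boldsymbol w,\boldsymbol\sigma\rangle$, and*
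$$\operatorname{Var}\langle\boldsymbol a,\boldsymbol\ell\rangle\le\frac{\langle\boldsymbol w,\boldsymbol\sigma\rangle^2}{m-1}\qquad\text{for all }\boldsymbol\ell\in\mathcal L.$$

The proof is in Appendix A.

**Tuned regret bounds.** We use the following consequences of Theorem 1.2, Propositions 2.3 and G.1, and Lemma B.1 of Pérez-Ortiz and Koolen [2022]. The assumption $\pi_k\le1/2$ makes the constants universal.

**Fact 2.3.** *Run* MUSCADA *with scales $\boldsymbol\sigma$ on any losses $\boldsymbol\ell'_t\in\mathcal L$, and let $R'_{t,k}$ be its regret.*

1. *With Tuning 3, $R'_{t,k}\lesssim\sigma_k(\sqrt{t\Lambda_k}+\Lambda_k)$.*
2. *With Tuning 1, $R'_{t,k}\lesssim\sigma_k\sqrt{v_t\Lambda_k}+\sigma_{\max}\Lambda_k$. Here $v_0=0$ and*
$$0\le v_t-v_{t-1}\le4\,\frac{\operatorname{var}_{\tilde{\boldsymbol w}_t}(\boldsymbol\ell'_t)}{\langle\tilde{\boldsymbol w}_t,\boldsymbol\sigma^2\rangle},\qquad\tilde w_{t,k}\propto w_{t,k}H_k(v_{t-1}),$$
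*where $H_k(v)=\frac{2+v/\gamma_k}{2(1+v/\gamma_k)^{3/2}}$ and $\gamma_k=8\Lambda_k\sigma_{\max}^2/\sigma_k^2$.*

Multiplying all scales by a constant leaves $\Lambda_k$ and $H_k$ unchanged.

*Proof of Theorem 1.1.* Take $\boldsymbol c=\boldsymbol\sigma$ and the rounding of Figure 2. By Proposition 2.2, Proposition 2.1 applies with $\nu=1/(m-1)$ and $b=5$. As base algorithm, use MUSCADA with Tuning 3 and scales $6\boldsymbol\sigma$. Inserting Fact 2.3 into (3) gives (1). □

*Proof of the upper bound in Theorem 1.3.* Use roundings that attain $V_A$; they exist by Lemma 3.1 below. By (2), Proposition 2.1 applies with $\nu=1$ and $b=2\sigma_{\max}/\min_kc_k$. Use MUSCADA with Tuning 3, the uniform prior and scales $\boldsymbol\sigma+b\boldsymbol c$. Then (3) gives the stated bound, which implies attainability. □

## 3 Lower Bounds

A general learner need not round anything. It may play actions whose mean is far from $\boldsymbol q$, and it may correlate its draws across rounds. We show that the environment can still impose the variance $V_A(\boldsymbol q)$. The starting point is that any smaller variance requires a bias in one fixed direction $\boldsymbol g$. The next three results are proved in Appendix B.

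**Lemma 3.1.** *The minimum defining $V_A(\boldsymbol q)$ is attained. For every $V<V_A(\boldsymbol q)$, there are $\boldsymbol g\in\mathbb R^K$ and a random corner $\boldsymbol X$ of $\mathcal L$ such that*
$$f(\boldsymbol a)+\langle\boldsymbol g,\boldsymbol a-\boldsymbol q\rangle\ge V\quad\text{for all }\boldsymbol a\in A,\qquad\text{where } f(\boldsymbol a)=\mathbf E\langle\boldsymbol a-\boldsymbol q,\boldsymbol X\rangle^2.\tag{4}$$

An adaptive environment can punish this bias whenever it appears. This gives a lower bound at every fixed confidence level.

**Proposition 3.2.** *Fix $\delta<1/2$, and let $z_\delta$ be the upper $\delta$-quantile of the standard normal distribution. Let $\boldsymbol c$ be positive. Suppose that, for all large $T$, some learner on $A$ ensures $R_{T,k}\le c_kz_\delta\sqrt T$ for all $k$, with probability at least $1-\delta$, against every adaptive environment. Then (2) holds.*

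For fixed sequences, we first build an environment that adjusts its punishment only a bounded number of times. These adjustments can be guessed in advance with a probability that depends on neither $T$ nor $\delta$. The next proposition completes the proof of Theorem 1.3.

**Proposition 3.3.** *Every attainable $\boldsymbol c$ satisfies (2).*

### 3.1 Closed-form solutions for one expert per round

On $A_1$ each $\boldsymbol q$ has only one rounding, so $V_{A_1}(\boldsymbol q)=\max_{\boldsymbol\ell\in\mathcal L}\operatorname{var}_{\boldsymbol q}(\boldsymbol\ell)$. The following corollary and Theorem 1.4 are proved in Appendix C.

**Corollary 3.4.** *Consider the menu $A_1$.*

1. *Every attainable $\boldsymbol c$ satisfies $4c_ic_j\ge(\sigma_i+\sigma_j)^2$ for $i\ne j$. For $K=2$, this is also sufficient.*
2. *If some $\tau>0$ satisfies $c_k\ge\frac12(\tau+\sigma_k^2/\tau)$ for all $k$, then $\boldsymbol c$ is attainable. This is also necessary when the experts come in pairs with equal $\sigma_k$ and equal $c_k$.*

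In the paired case, the optimal coefficients therefore lie on a parabola in $\sigma_k$. The parabola touches the line $c_k=\sigma_k$ at a single scale $\tau$, which the learner must choose in advance.

## 4 Stochastic Luckiness

The charged losses are not i.i.d., and they have more variance than the original ones. However, MUSCADA divides its variance by $\langle\tilde{\boldsymbol w}_t,\boldsymbol\sigma^2\rangle$, so a charge $y_t\boldsymbol\sigma$ contributes only $O(y_t^2)$ to the bound on $v_t$. On easy data, these contributions have a finite expected sum. Define
$$\kappa=\max_{i,j}\ \sup_{v\ge0}\frac{H_i(v)}{\sigma_j^2H_j(v)}.$$
This is finite because $H_k(v)\sqrt{1+v/\gamma_k}\in[\frac12,1]$. Taking $i=j$ shows that $\kappa\ge1/\sigma_{\min}^2$.

**Theorem 4.1.** *Run* ROUND-AND-CHARGE *with $\boldsymbol c=\boldsymbol\sigma$, the rounding of Figure 2, and* MUSCADA *with Tuning 1 and scales $6\boldsymbol\sigma$. Under Massart's condition, $R_{t,k^*}$ converges almost surely, and*
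$$\mathbf E\Big[\sup_tR_{t,k^*}\Big]\lesssim\kappa c_{\mathrm M}\sigma_{k^*}^2\Lambda_{k^*}+\sigma_{\max}\Lambda_{k^*}.$$

The proof is in Appendix D. Up to a universal factor, this is the bound that Pérez-Ortiz and Koolen [2022, Appendix E.1] obtain for the pseudoregret of unrestricted mixtures. Since $v_t\le4t$, Theorem 1.5 follows from Theorem 4.1 and the proof of Theorem 1.1.

## 5 Computation

The experts are sorted by scale once. In each round, prefix sums of $w_k$ and $w_k\sigma_k$ determine all the integrals in Figure 2. The point $r$ either is a boundary between two experts or solves a linear equation inside one expert's interval, so one scan finds it. Further scans give the intervals and the samples. For $m\le K$, rounding and charging therefore add $O(K)$ arithmetic operations per round to the base algorithm.

## 6 Discussion

Mixing and sampling, which are interchangeable for equal scales, separate in the multiscale problem. The confidence term is governed by a one-round quantity, the least variance of a rounding. With two freely weighted experts, this variance is small enough to recover both the worst-case and the stochastic guarantees.

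**Scope of the lower bounds.** The exact frontier on fixed sequences takes $T\to\infty$ first and $\delta\to0$ second. How small $\delta$ must be depends on the scales and the menu. Proposition 3.2 covers every $\delta<1/2$, but it uses an adaptive environment. The upper bounds need neither limit.

**Open problem.** Enlarging the base algorithm's ranges costs a constant factor in the term $\sigma_k\sqrt{T\Lambda_k}$. Is some such loss necessary with two experts per round? More generally, what are the optimal constants when $\ln(1/\delta)$ and $\Lambda_k$ are of the same order?

## References

S. Bubeck, N. R. Devanur, Z. Huang, and R. Niazadeh. Multi-scale online learning: Theory and applications to online auctions and pricing. *JMLR*, 20(62), 2019.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

L. Chen, H. Luo, and C.-Y. Wei. Impossible tuning made possible: A new expert algorithm and its applications. In *COLT*, 2021.

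A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. In *COLT*, 2018.

J.-C. Deville and Y. Tillé. Efficient balanced sampling: The cube method. *Biometrika*, 91(4), 2004.

E. Even-Dar, M. Kearns, Y. Mansour, and J. Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 72, 2008.

D. J. Foster, S. Kale, M. Mohri, and K. Sridharan. Parameter-free online learning via model selection. In *NeurIPS*, 2017.

D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3(1), 1975.

S. Gerchinovitz and T. Lattimore. Refined lower bounds for adversarial bandits. In *NeurIPS*, 2016.

P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

W. M. Koolen. The Pareto regret frontier. In *NeurIPS*, 2013.

W. M. Koolen, P. Grünwald, and T. van Erven. Combining adversarial guarantees and stochastic fast rates in online learning. In *NeurIPS*, 2016.

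T. Lattimore. The Pareto regret frontier for bandits. In *NeurIPS*, 2015.

M. F. Pérez-Ortiz and W. M. Koolen. Luckiness in multiscale online learning. In *NeurIPS*, 2022.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

J. Zhang and A. Cutkosky. Parameter-free regret in high probability with heavy tails. In *NeurIPS*, 2022.

## A Rounding, Proof of Proposition 2.2

The following inequality controls the variance caused by the absorbing expert.

**Lemma A.1.** *Let $\psi:(0,\frac54)\to(0,1]$ be a nondecreasing step function, and let $\varphi$ be a step function with $|\varphi|\le\psi$. Then*
$$\Psi(\varphi):=\Big|\int_0^1\varphi\Big|+\frac14\int_0^1\varphi^2+\frac54\int_0^{5/4}\varphi^2-\Big(\int_0^{5/4}\varphi\Big)^2\le2\int_0^{5/4}\psi.$$

*Proof.* The last two terms of $\Psi$ form a multiple of a variance, so $\Psi$ is convex. Write $\varphi=\int_0^1(\varphi/\psi)\mathbf 1\{\psi>z\}\,\mathrm dz$. Each set $\{\psi>z\}$ is an interval ending at $5/4$, and their lengths integrate to $\int\psi$. It therefore suffices to show $\Psi(\varphi)\le2l$ when $|\varphi|\le1$ and $\varphi$ vanishes outside $[\frac54-l,\frac54)$.

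If $l\le\frac14$, the first two terms vanish and $\Psi(\varphi)\le\frac54l$. Otherwise, after a change of sign, $x=\int_0^1\varphi$ lies in $[0,l-\frac14]$. The integral $x'=\int_0^{5/4}\varphi$ is at least $x-\frac14$, so
$$x'^2\ge\frac{x'}2-\frac1{16}\ge\frac x2-\frac3{16}.$$
Hence $\Psi(\varphi)\le\frac x2+\frac3{16}+\frac14(l-\frac14)+\frac54l\le2l$. □

*Proof of Proposition 2.2.* **The construction is well defined.** The function $\phi(u)=\frac5{4nu}\int_u^1\sigma$ decreases continuously from $\infty$ to $0$ on $(0,1]$, while $\sigma$ is positive and nondecreasing. Thus $r=\sup\{u:\sigma(u)\le\phi(u)\}$ and $s=\phi(r)$ satisfy Step 1.

For $j\ge1$ and any bounded $\varphi$,
$$\mathbf E[W_j\varphi(U_j)]=\int_{I_j}\varphi.\tag{5}$$
In particular $\mathbf EW_j=|I_j|$ and $\mathbf ED=0$. Because $\sigma$ is monotone and at least $s$ on $(r,1]$, the variables $W_1,\dots,W_n$ take values in subintervals of $[0,p]$ with disjoint interiors. The lengths of these subintervals sum to at most $p$. Consequently,
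$$|D|\le p,\qquad\sum_{j=1}^n\sqrt{\operatorname{Var}W_j}\le\frac p2,\qquad\mathbf ED^2\le\frac{p^2}4.\tag{6}$$

It follows that $W_0\ge r-p>0$, and that the density in Step 3 is nonnegative and integrates to one. The weights $W_0,\dots,W_n$ sum to one, so $\boldsymbol a\in A_m$. Moreover,
$$\mathbf E[W_0\varphi(U_0)\mid U_1,\dots,U_n]=\int_0^r\varphi-\frac Dp\int_0^p\varphi.\tag{7}$$
Applying (5) and (7) to $\varphi(u)=\mathbf 1\{k(u)=k\}$ gives $\mathbf E\boldsymbol a=\boldsymbol w$.

**Range.** We have $\langle\boldsymbol a,\boldsymbol\sigma\rangle\le nh+(r+p)s=(n+\frac94)h\le4nh\le4\langle\boldsymbol w,\boldsymbol\sigma\rangle$.

**Variance.** Put $\ell(u)=\ell_{k(u)}$ and $Z_j=W_j\ell(U_j)$, so that $\langle\boldsymbol a,\boldsymbol\ell\rangle=\sum_{j=0}^nZ_j$. The variables $Z_1,\dots,Z_n$ are independent and bounded by $h$ in absolute value. Their sum therefore has variance at most $nh^2$. By (7), Cauchy–Schwarz and (6),
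$$2\sum_{j=1}^n\operatorname{Cov}(Z_j,Z_0)=-\frac2p\Big(\int_0^p\ell\Big)\sum_{j=1}^n\operatorname{Cov}(Z_j,W_j)\le h\Big|\int_0^p\ell\Big|.$$
Also $\mathbf EZ_0=\int_0^r\ell$, and
$$\mathbf EZ_0^2=\mathbf E\Big[(r-D)\Big(\int_0^r\ell^2-\frac Dp\int_0^p\ell^2\Big)\Big]\le r\int_0^r\ell^2+\frac p4\int_0^p\ell^2.$$
Now set $\varphi(u)=\ell(pu)/s$ and $\psi(u)=\sigma(pu)/s$ on $(0,\frac54)$. Since $h=ps$ and $r=\frac54p$, these bounds add up to $nh^2+h^2\Psi(\varphi)$. By Lemma A.1,
$$\operatorname{Var}\langle\boldsymbol a,\boldsymbol\ell\rangle\le nh^2+2h\int_0^r\sigma\le\frac1n\Big(nh+\int_0^r\sigma\Big)^2=\frac{\langle\boldsymbol w,\boldsymbol\sigma\rangle^2}{n}.\qquad\square$$

## B Lower Bounds

### B.1 Duality, proof of Lemma 3.1

Let $\mathcal X$ be the set of corners of $\mathcal L$. Let $\mathcal C$ be the convex hull of the points
$$\Big(\boldsymbol a-\boldsymbol q,\ \big(\langle\boldsymbol a-\boldsymbol q,\boldsymbol x\rangle^2\big)_{\boldsymbol x\in\mathcal X}\Big),\qquad\boldsymbol a\in A.$$
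This set is compact. Its points with first component zero are exactly those obtained by averaging over a rounding of $\boldsymbol q$. Such points exist because $A$ contains the vertices. Variance is convex in $\boldsymbol\ell$, so it is maximized at a corner. Hence the minimum defining $V_A(\boldsymbol q)$ is attained. By Carathéodory's theorem a bounded number of atoms suffices, so minimizers range over a compact parameter set and can be chosen measurably in $\boldsymbol q$.

If $V<V_A(\boldsymbol q)$, then $\mathcal C$ is disjoint from the closed convex set $\{\boldsymbol 0\}\times(-\infty,V]^{\mathcal X}$. Strict separation gives $\boldsymbol g$ and $\boldsymbol\mu\ge0$ such that
$$\langle\boldsymbol g,\boldsymbol a-\boldsymbol q\rangle+\sum_{\boldsymbol x}\mu_{\boldsymbol x}\langle\boldsymbol a-\boldsymbol q,\boldsymbol x\rangle^2>V\sum_{\boldsymbol x}\mu_{\boldsymbol x}\qquad\text{for all }\boldsymbol a\in A.$$
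Averaging over any rounding shows that $\boldsymbol\mu\ne\boldsymbol 0$. Divide by $\sum_{\boldsymbol x}\mu_{\boldsymbol x}$, and let $\boldsymbol X$ have the normalized law. □

In the next two proofs, fix $\boldsymbol q$ and $0<V<V_A(\boldsymbol q)$; there is nothing to prove when $V_A(\boldsymbol q)=0$. Take $\boldsymbol g$, $\boldsymbol X$ and $f$ from Lemma 3.1. Let $\boldsymbol X_1,\boldsymbol X_2,\dots$ be independent copies of $\boldsymbol X$, and put
$$Z_t=\sum_kq_kR_{t,k}=\sum_{s\le t}\langle\boldsymbol a_s-\boldsymbol q,\boldsymbol\ell_s\rangle.$$
The increments of $Z_t$ are at most $\beta=2\sigma_{\max}$ in absolute value.

### B.2 Adaptive environments, proof of Proposition 3.2

Fix $0<\varepsilon<\min\{1,V\}$, and choose $\zeta>0$ with $\zeta\boldsymbol g\in\mathcal L$. In each round, the environment computes the conditional mean of $\langle\boldsymbol g,\boldsymbol a_t-\boldsymbol q\rangle$ given past actions and losses. If this mean exceeds $\varepsilon$, it plays $\zeta\boldsymbol g$. Otherwise it plays $\boldsymbol X_t$ with an independent fair sign.

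Let $M_t$ be the martingale part of $Z_t$. A round of the first kind has drift at least $\zeta\varepsilon$. A round of the second kind has zero drift and, by (4), conditional variance at least $V-\varepsilon$.

Set $V'=(1-\varepsilon)(V-\varepsilon)$. Continue $M_t$ after time $T$ with independent fair signs, and let $\tau$ be the first time its conditional variances sum to at least $V'T$. The increments are bounded and this sum is $V'T+O(1)$. The martingale central limit theorem [Hall and Heyde, 1980, Chapter 3] therefore shows that $M_\tau/\sqrt{V'T}$ converges in law to $\mathcal N(0,1)$.

If $\tau\le T$, then $Z_\tau\ge M_\tau$. If $\tau>T$, at least $\varepsilon T$ rounds were of the first kind, so $Z_T\ge\zeta\varepsilon^2T+M_T$, where $\mathbf EM_T^2\le\beta^2T$. Thus
$$\liminf_{T\to\infty}\mathbf P\Big\{\max_{t\le T}Z_t>\langle\boldsymbol q,\boldsymbol c\rangle z_\delta\sqrt T\Big\}\ge\mathbf P\Big\{\mathcal N(0,1)>\frac{\langle\boldsymbol q,\boldsymbol c\rangle z_\delta}{\sqrt{V'}}\Big\}.$$
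The environment can switch to zero losses once this level is exceeded, which violates the guarantee at time $T$. The right side is therefore at most $\delta$, so $\langle\boldsymbol q,\boldsymbol c\rangle^2\ge V'$. Let $\varepsilon\downarrow0$ and $V\uparrow V_A(\boldsymbol q)$. □

### B.3 Fixed sequences, proof of Proposition 3.3

We use a change of measure, the standard tool for high-probability lower bounds [see Gerchinovitz and Lattimore, 2016].

Fix $\varepsilon\in(0,1)$, and choose $\Gamma\ge1$ with $|\langle\boldsymbol g,\boldsymbol a-\boldsymbol q\rangle|\le\Gamma$ on $A$. Write $L=\ln(1/\delta)$ and set
$$N=\lceil\Gamma^2/\varepsilon^2\rceil,\qquad\Theta=\{i\varepsilon/\Gamma:i=-N,\dots,N\},\qquad\lambda=\sqrt{\frac{2(1-\varepsilon)L}{VT}}.$$
Take $T$ divisible by $N$, and split the rounds into $N$ consecutive blocks of equal length. In block $j$, the losses are
$$\boldsymbol\ell_t=(1-\varepsilon)\xi_t\boldsymbol X_t+\lambda\theta_j\boldsymbol g,\qquad\xi_t\in\{-1,1\},\quad\theta_j\in\Theta.$$
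For large $T$ they lie in $\mathcal L$, and $\lambda\beta\le1$. Define
$$G_j=\frac1T\sum_{t\text{ in block }j}\langle\boldsymbol g,\boldsymbol a_t-\boldsymbol q\rangle,\qquad S_j=G_1+\dots+G_j.$$
Then $|G_j|\le\Gamma/N$ and $|S_j|\le\Gamma$.

**Two laws.** Fix any learner. Its random seed has the same distribution under both of the following laws, and together with the past losses it determines $\boldsymbol a_t$.

- Under $\mathbf P$, the $\theta_j$ and $\xi_t$ are uniform. They, the $\boldsymbol X_t$ and the seed are all independent.
- Under $\mathbf Q$, $\theta_j$ is a point of $\Theta$ nearest to $S_{j-1}/\varepsilon$. After $\boldsymbol a_t$ is determined and a fresh $\boldsymbol X_t$ is drawn, $\xi_t$ is drawn with mean $\lambda_t\langle\boldsymbol a_t-\boldsymbol q,\boldsymbol X_t\rangle$, where $\lambda_t=\lambda\mathbf 1\{\sum_{s<t}f(\boldsymbol a_s)<VT\}$.

The law $\mathbf Q$ looks at the current action, but it is used only in the analysis.

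**The regret is large under $\mathbf Q$.** Conditioning each increment on the past and on $\boldsymbol a_t$ gives
$$Z_T=M_T+(1-\varepsilon)\sum_t\lambda_tf(\boldsymbol a_t)+\lambda T\sum_j\theta_jG_j,$$
where $M_t$ is a $\mathbf Q$-martingale with $\mathbf E_{\mathbf Q}M_T^2\le\beta^2T$. By (4),
$$\sum_t\lambda_tf(\boldsymbol a_t)\ge\lambda\min\Big\{VT,\sum_tf(\boldsymbol a_t)\Big\}\ge\lambda T\,(V-|S_N|).$$
The grid $\Theta$ spans $[-\Gamma/\varepsilon,\Gamma/\varepsilon]$, so $|\theta_j-S_{j-1}/\varepsilon|\le\varepsilon/(2\Gamma)$. Since $\sum_j|G_j|\le\Gamma$ and $\sum_jG_j^2\le\varepsilon^2$,
$$\sum_j\theta_jG_j\ge\frac{S_N^2-\sum_jG_j^2}{2\varepsilon}-\frac\varepsilon2\ge\frac{S_N^2}{2\varepsilon}-\varepsilon\ge|S_N|-\frac{3\varepsilon}2.$$
Together, these give $Z_T\ge M_T+\lambda T\big((1-\varepsilon)V-\frac32\varepsilon\big)$. By Chebyshev's inequality, the event
$$E=\big\{Z_T\ge\lambda T\big((1-\varepsilon)V-2\varepsilon\big)\big\}$$
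satisfies $\mathbf Q(E)\ge1-C_0/L$, where $C_0=2\beta^2V/(\varepsilon^2(1-\varepsilon))$.

**The laws are close.** A sign with mean $x$ has relative entropy
$$\sum_{i\ge1}\frac{x^{2i}}{2i(2i-1)}\le\frac{x^2}2(1+x^2)$$
with respect to a fair sign. Each $\theta_j$ contributes $\ln(2N+1)$. Also $\sum_t\lambda_t^2f(\boldsymbol a_t)\le\lambda^2(VT+\beta^2)$. The chain rule gives
$$\mathrm{KL}(\mathbf Q\|\mathbf P)\le N\ln(2N+1)+\frac{\lambda^2}2(1+\lambda^2\beta^2)(VT+\beta^2).$$
As $T\to\infty$, the last term tends to $(1-\varepsilon)L$. By data processing, $\mathbf Q(E)\ln(1/\mathbf P(E))\le\mathrm{KL}(\mathbf Q\|\mathbf P)+\ln2$. For $L>C_0$ and large $T$, we obtain
$$\ln\frac1{\mathbf P(E)}\le\frac{(1-\varepsilon)L+N\ln(2N+1)+1}{1-C_0/L}.$$
Neither $N$ nor $C_0$ depends on $L$, $T$ or the learner. Hence $\mathbf P(E)>\delta$ for every sufficiently small $\delta$ and all large $T$ divisible by $N$.

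**Conclusion.** Under $\mathbf P$, the losses are independent of the seed. Some fixed loss sequence therefore gives $E$ probability greater than $\delta$. For the learner of Definition 1.2, $E$ must then intersect the event on which its guarantee holds. Comparing the two bounds on $Z_T$ and dividing by $\sqrt{2TL}$ gives
$$\langle\boldsymbol q,\boldsymbol c\rangle+\varepsilon\ge\sqrt{\frac{1-\varepsilon}V}\,\big((1-\varepsilon)V-2\varepsilon\big).$$
Let $\varepsilon\downarrow0$ and $V\uparrow V_A(\boldsymbol q)$. □

## C Evaluating the Frontier

### C.1 Proof of Corollary 3.4

For $\boldsymbol q=(1-p)\boldsymbol e_i+p\boldsymbol e_j$, we have $V_{A_1}(\boldsymbol q)=p(1-p)(\sigma_i+\sigma_j)^2$. On the other hand, $\langle\boldsymbol q,\boldsymbol c\rangle^2\ge4p(1-p)c_ic_j$, with equality at $p=c_i/(c_i+c_j)$. Theorem 1.3 gives the first claim.

Under the condition of the second claim,
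$$\langle\boldsymbol q,\boldsymbol c\rangle\ge\tfrac12\big(\tau+\langle\boldsymbol q,\boldsymbol\sigma^2\rangle/\tau\big)\ge\sqrt{\langle\boldsymbol q,\boldsymbol\sigma^2\rangle}\ge\sqrt{V_{A_1}(\boldsymbol q)}.$$
Conversely, suppose that the experts are paired and $\boldsymbol c$ is attainable. If $\boldsymbol q$ gives partners equal weight, assigning them opposite extreme losses shows that $V_{A_1}(\boldsymbol q)=\langle\boldsymbol q,\boldsymbol\sigma^2\rangle$. By (2), the convex hull of the points $(\sigma_k^2,c_k)$ then misses the open convex set $\{(x,y):x>0,\ y<\sqrt x\}$.

A separating line cannot be vertical, since the hull lies in $\{x>0\}$. It thus has the form $y=b_0+b_1x$, with $b_0+b_1x\ge\sqrt x$ for all $x>0$. This forces $b_1>0$ and $b_0\ge1/(4b_1)$. Take $\tau=1/(2b_1)$. □

### C.2 Proof of Theorem 1.4

By Theorem 1.3, $\alpha(A,\boldsymbol\sigma)^2=\sup_{\boldsymbol q}V_A(\boldsymbol q)/\langle\boldsymbol q,\boldsymbol\sigma\rangle^2$. Averaging $(\sigma_{\max}-\sigma_k)(\sigma_k-\sigma_{\min})\ge0$ gives Kantorovich's inequality,
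$$\langle\boldsymbol q,\boldsymbol\sigma^2\rangle\le(\sigma_{\max}+\sigma_{\min})\langle\boldsymbol q,\boldsymbol\sigma\rangle-\sigma_{\max}\sigma_{\min}\le\frac{(\rho+1)^2}{4\rho}\langle\boldsymbol q,\boldsymbol\sigma\rangle^2.$$
The average of $m$ independent draws from $\boldsymbol q$ is a rounding in $\bar A_m\subseteq A_m$ with variance at most $\langle\boldsymbol q,\boldsymbol\sigma^2\rangle/m$. Hence
$$\alpha(A_m,\boldsymbol\sigma)^2\le\alpha(\bar A_m,\boldsymbol\sigma)^2\le\frac{(\rho+1)^2}{4\rho m}.\tag{8}$$

**Part 1.** The upper bound is (8). For the lower bound, apply the first part of Corollary 3.4 to two experts with the smallest and largest scales.

**Part 2.** Proposition 2.2 gives $\alpha(A_m,\boldsymbol\sigma)^2\le1/(m-1)$. For the lower bound, take an expert $0$ of scale $\tau$ and experts $1,\dots,N$ of scale $1$. Let $q_0=\frac34$ and $q_k=\frac1{4N}$ for $k\ge1$. For $\boldsymbol a\in A_m$ and $Y=1-a_0$, we claim that
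$$(m-1)\sum_{k\ge1}a_k^2\ge\frac Y2-\frac1{16}.$$
If $a_0>0$, at most $m-1$ other weights are nonzero, so the left side is at least $Y^2$. If $a_0=0$, it is at least $(m-1)/m\ge\frac12$. The claim follows in both cases.

Every rounding of $\boldsymbol q$ has $\mathbf EY=\frac14$. Average the variance over losses with $\ell_0=0$ and independent fair signs elsewhere. This gives
$$\max_{\boldsymbol\ell\in\mathcal L}\operatorname{Var}\langle\boldsymbol a,\boldsymbol\ell\rangle\ge\sum_{k\ge1}\operatorname{Var}a_k\ge\frac1{16}\Big(\frac1{m-1}-\frac1N\Big).$$
Since $\langle\boldsymbol q,\boldsymbol\sigma\rangle=(1+3\tau)/4$, letting $\tau\downarrow0$ and $N\to\infty$ proves the first assertion.

For equal scales, normalized to $1$, the upper bound is (8). With uniform $\boldsymbol q$ and independent signs for all experts, the same averaging gives $V_{A_m}(\boldsymbol q)\ge1/m-1/K$. Let $K\to\infty$.

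**Part 3.** The upper bound follows from (8). For the lower bound, let $\boldsymbol q$ put weight $1/\rho$ on an expert $j$ of largest scale and the rest on another expert of smallest scale. Then $\langle\boldsymbol q,\boldsymbol\sigma\rangle\le2\sigma_{\min}$. On $\bar A_m$ we have $a_j^2\ge a_j/m$, so the loss $\sigma_{\max}\boldsymbol e_j$ gives
$$V_{\bar A_m}(\boldsymbol q)\ge\sigma_{\max}^2\Big(\frac1{m\rho}-\frac1{\rho^2}\Big)=\sigma_{\min}^2\,\frac{\rho-m}m.\qquad\square$$

## D Luckiness, Proof of Theorem 4.1

We follow the self-bounding argument of Koolen et al. [2016], as adapted by Pérez-Ortiz and Koolen [2022], and account for the charges. Put
$$d_k=\mathbf E[\ell_{1,k}-\ell_{1,k^*}]\ge0,\qquad P_t=\sum_{s\le t}\langle\boldsymbol w_s,\boldsymbol d\rangle,\qquad Q_t=\sum_kw_{t,k}(\ell_{t,k}-\ell_{t,k^*})^2.$$
Then $\mathbf ER_{t,k^*}=\mathbf EP_t$, and Massart's condition gives $\sum_{s\le t}\mathbf EQ_s\le c_{\mathrm M}\mathbf EP_t$. Jensen's inequality and unbiasedness give
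$$\mathbf E\big[(\langle\boldsymbol a_t,\boldsymbol\ell_t\rangle-\ell_{t,k^*})^2\,\big|\,\boldsymbol w_t,\boldsymbol\ell_t\big]\le Q_t.\tag{9}$$
The left side of (9) bounds the conditional variance of $\langle\boldsymbol a_t,\boldsymbol\ell_t\rangle$. Hence $\mathbf Ey_t^2\le\mathbf EQ_t/\sigma_{\min}^2\le\kappa\,\mathbf EQ_t$.

By Fact 2.3 with scales $6\boldsymbol\sigma$, and by the definition of $\kappa$,
$$v_t-v_{t-1}\le\frac{\operatorname{var}_{\tilde{\boldsymbol w}_t}(\boldsymbol\ell_t+y_t\boldsymbol\sigma)}{9\langle\tilde{\boldsymbol w}_t,\boldsymbol\sigma^2\rangle}\le\frac29\Big(\frac{\operatorname{var}_{\tilde{\boldsymbol w}_t}(\boldsymbol\ell_t)}{\langle\tilde{\boldsymbol w}_t,\boldsymbol\sigma^2\rangle}+y_t^2\Big)\le\frac29(\kappa Q_t+y_t^2).$$
Therefore $\mathbf Ev_t\le\kappa c_{\mathrm M}\mathbf EP_t$. The charges have mean zero, so (3), Fact 2.3 and Jensen's inequality yield
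$$\mathbf EP_t=\mathbf ER'_{t,k^*}\lesssim\sigma_{k^*}\sqrt{\kappa c_{\mathrm M}\Lambda_{k^*}\mathbf EP_t}+\sigma_{\max}\Lambda_{k^*}.$$
Solving this inequality gives $\sup_t\mathbf EP_t\lesssim B$, where $B=\kappa c_{\mathrm M}\sigma_{k^*}^2\Lambda_{k^*}+\sigma_{\max}\Lambda_{k^*}$.

The process $P_t$ is nondecreasing, so it converges to a limit with mean $\lesssim B$. By (9), the martingale $R_{t,k^*}-P_t$ has second moment at most $c_{\mathrm M}\mathbf EP_t$. It therefore converges almost surely, and Doob's inequality gives
$$\mathbf E\Big[\sup_tR_{t,k^*}\Big]\lesssim B+\sqrt{c_{\mathrm M}B}.$$
Finally, $c_{\mathrm M}\lesssim B$ because $\kappa\sigma_{k^*}^2\ge1$ and $\Lambda_{k^*}\ge\ln2$. □
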